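# On the Saddle Points of a Multivariate Eigenvalue Problem: Complexity Theory and a Bisection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solutions of a multivariate eigenvalue problem are the critical points of a quadratic form on a product of spheres. Horst's iteration climbs toward a local maximum, and Chu and Watterson suggested homotopies and multivariate shifts as ways of reaching the other solutions. When every block has size at least two, there is always a solution of mountain pass type, the analogue of the second eigenvector of a symmetric matrix. We determine the worst-case complexity of approximating one, when the number of blocks is part of the input and the tolerance is written in binary. The problem is complete for a class of total search problems built from polynomial space, and it is hard for PLS, PPA and PPP simultaneously. This remains true for correlation matrices with bounded block sizes, even if any saddle point of index at most a fixed number is accepted. The upper bound comes from a bisection method, which also runs in time polynomial in the input size and the reciprocal of the relative tolerance.

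## 1. Introduction.

Let a symmetric matrix $A\in R^{n\times n}$ be divided into blocks $A_{ij}\in R^{n_i\times n_j}$, $1\le i,j\le m$, and let vectors be divided accordingly. The *multivariate eigenvalue problem* (MEP) is the system

$$Ax=\Lambda x,\qquad \|x_1\|=\dots=\|x_m\|=1,\qquad \Lambda=\mathrm{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}.\tag{1}$$

We assume throughout that every $n_i\ge2$. Let $\mathcal M$ be the product of the unit spheres, and put $\lambda_i=x_i^T(Ax)_i$ for $x\in\mathcal M$. On $\mathcal M$, the function $-\frac12x^TAx$ has gradient $\Lambda x-Ax$. Its Hessian is the compression of $\Lambda-A$ to the tangent space. We denote the eigenvalues of the Hessian by $h_1\le h_2\le\cdots$, continuing the list with $+\infty$. The *index* of a solution is the number of negative $h_j$.

The index takes the place of the ordering of eigenvalues. If $m=1$ and the eigenvalues are simple, the solutions of index $j$ are the eigenvectors of the $(j+1)$st largest eigenvalue. If $m=2$, $A_{ii}=I$, and the canonical correlations are distinct and positive, the $(j+1)$st canonical pair has index $j$. In both cases the second solution is as easy to compute as the first.

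For general $m$, Horst [11] proposed an iteration for maximizing the total correlation $x^TAx$. Chu and Watterson [5] analyzed it as a monotone power method. They suggested two ways of finding the other solutions: following a homotopy, and shifting each diagonal block separately. Their count of $\prod 2n_i$ solutions does not hold over the reals, and we shall not use it. For example, if $m=n_1=n_2=2$, $A_{ii}=I$, and $A_{12}$ has distinct positive singular values, there are exactly eight solutions, all nondegenerate.

Later work has concentrated on the absolute maximum [21], whose computation is NP-hard [18]. In the wider theory of nonconvex optimization, finding a KKT point of a quadratic on a box is complete for PPAD $\cap$ PLS [6, 7]. Finding a stationary point of a bounded smooth function is PLS-complete [9]. These classes formalize the two devices of [5]: PLS corresponds to monotone iteration, while PPAD and the larger class PPA correspond to path following.

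A second solution of (1) exists for a different reason. The manifold $\mathcal M$ is connected and the maximizers come in pairs $\pm x$, so there is a mountain pass [1] between them. This leads to the following problem, for a fixed integer $J\ge1$.

**SADDLE$_J$.** *Given the block sizes, a rational symmetric $A$ and a rational $\epsilon>0$ in binary, find a rational $x\in\mathcal M$ such that*

$$\|Ax-\Lambda x\|\le\epsilon,\qquad h_1\le\epsilon,\qquad h_{J+1}\ge-\epsilon .\tag{2}$$

Thus any approximate solution of index $1,\dots,J$ is accepted, and nothing is required of its correlation. We shall see that there is always an answer of polynomial length.

Our first result, Theorem 4.4, is that SADDLE$_J$ is hard for PLS, for PPA, and for the pigeonhole class PPP. This holds for positive definite matrices with $A_{ii}=I$ and $n_i\le8(J+8)$. A polynomial algorithm for the second solution would therefore give a randomized polynomial algorithm for factoring integers. Moreover, the problem lies in neither PLS nor PPA, unless that class contains the other two.

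Our second result, Theorem 5.3, is a matching upper bound. SADDLE$_J$ is complete for a class $\mathcal C$ of problems that can be solved by questioning an untrusted polynomial-space oracle. The proof gives a bisection method whose running time is polynomial in the input size and $\|A\|/\epsilon$. The hardness therefore concerns high accuracy. It is a worst-case statement, and $m$ grows with the instance.

Problems above all three classes have been studied in logic [4, 8, 19]. Their inputs are circuits or encoded proofs. Apart from artificial combinations of complete problems, we know of no earlier example whose input is just a matrix.

Section 2 defines $\mathcal C$ and fixes conventions. Section 3 hides the saddle points of a smooth function on a sphere, and Section 4 converts that function into a matrix. Section 5 presents the bisection method. Some open questions are collected in Section 6.

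## 2. Complexity Background.

The solutions of a search problem are strings of polynomial length that can be recognized in polynomial time. A reduction maps instances forward, and every solution back, in polynomial time. The three classical classes can be defined by the following complete problems [3, 14, 17]. In each, a circuit computes a map $f$ of $V=\{0,\dots,2^b-1\}$ into itself.

- PLS: given also an integer-valued circuit $\pi$, find $u$ with $\pi(f(u))\ge\pi(u)$.
- PPA: suppose $f(0)=0$, and call $u$ *matched* if $f(u)\ne u$ and $f(f(u))=u$. Find an unmatched $u\neq0$.
- PPP: find $u$ with $f(u)=0$, or two points with the same image.

The class we need is modeled on Thapen's idea [19] of reducing a search problem to a PSPACE oracle that may be caught lying. He relates the resulting class to Frege proofs; see also [4]. We give our own definition and use no theorem from those papers.

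For a given instance, a *query* is a string of polynomial length together with a polynomially bounded *rank* $r\ge0$. An *oracle* is an arbitrary function $X$ from queries to strings of a fixed polynomial length. A *recursion* is a polynomial-time procedure $\mathcal R$ that computes a string $\mathcal R^X(q)$ from the instance and the query $q$, consulting $X$ only at ranks below that of $q$. A *fault* of $X$ is a query with

$$X(q)\ne\mathcal R^X(q).\tag{3}$$

Exactly one oracle has no fault, and it can be evaluated in polynomial space.

A search problem belongs to $\mathcal C$ if there are a recursion and a polynomial-time algorithm that, for every instance and every oracle, returns a solution or a fault. Using the faultless oracle shows that every instance of such a problem has a solution.

LEMMA 2.1. *Let $\sigma$ be a map on strings and $\pi$ a function with values in $\{0,\dots,2^b-1\}$, both computable in polynomial time with the help of $X$. Suppose $\pi(\sigma z)<\pi(z)$ whenever $\sigma z\ne z$. The recursion can be enlarged by queries $\chi(z)$ so that, for each $z$, one can in polynomial time either find a fault or confirm that*

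$$\sigma\chi(z)=\chi(z)=\chi(\sigma z),\qquad \pi(\chi(z))\le\pi(z),\qquad \chi(z)=z\ \text{ if }\ \sigma z=z.\tag{4}$$

*Proof.* Add queries with the defining equations $X_0(z)=\sigma z$ and $X_{i+1}(z)=X_i(X_i(z))$, and put $\chi=X_b$. Let $\mathcal A_i(z)$ be the conjunction of these assertions:

- $X_i(\sigma z)=\sigma X_i(z)$ and $\pi(X_i(z))\le\pi(z)$;
- $X_i(z)=z$ if $\sigma z=z$;
- $\pi(X_i(z))\le\pi(z)-2^i$ unless $\sigma$ fixes $X_i(z)$.

The defining equations at $z$ and $\sigma z$ imply $\mathcal A_0(z)$. Together with $\mathcal A_i(z)$ and $\mathcal A_i(X_i(z))$, they imply $\mathcal A_{i+1}(z)$. A failure of $\mathcal A_b(z)$ can therefore be traced downward to a fault. Finally, $\mathcal A_b(z)$ implies (4). $\square$

LEMMA 2.2. *The class $\mathcal C$ contains PLS, PPA and PPP.*

*Proof.* For PLS, apply Lemma 2.1 to the map that takes the step $f$ only when it lowers $\pi$.

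For the other two, let $a(u,v)$ be an efficiently computable array of zeros and ones. Introduce queries $S(U,W)$ for its sums over products of dyadic intervals. The recursion halves $U$, and halves $W$ once $U$ is a point. An answer exceeding $|U||W|$ leads to a fault by repeated halving, so overflow may be ignored. A failure of additivity in $W$ leads to a fault by halving $U$. We may thus proceed as if $S$ were additive in both arguments.

For PPP, let $a(u,v)=1$ when $f(u)=v$. The true sums in any single row are computable, so $S(V,V)=|V|$ unless bisection finds a fault. The inequality $S(V,W)>|W\setminus\{0\}|$ then holds for $W=V$, and it passes to one of the two halves. We reach a column $v\neq0$ with sum at least two, or the column $0$ with positive sum. Bisecting that column gives a solution or a fault.

For PPA, let $a(u,v)=1$ when $u<v$, $f(u)=v$ and $f(v)=u$. The additive function

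$$S(U,V)+S(V,U)-|U\setminus\{0\}|$$

is odd for $U=V$, so bisection finds a point $u$ at which it is odd. The true sums in row $u$ and column $u$ are computable. Either they expose a fault, or $u$ is nonzero and unmatched. $\square$

Let $L$ be the size of the instance. A quantity is *moderate* if it has a known bound $2^{\mathrm{poly}(L)}$, and $C$ denotes moderate constants. A function of a fixed number of variables is *effective* if it is $C^3$, its derivatives of orders $0$ to $3$ are moderate, and it can be evaluated to $p$ bits in time polynomial in $L+p$. Our basic cutoffs are $C^3$ piecewise polynomials. A point *reveals a solution* if a solution of the instance can be computed in polynomial time from a sufficiently accurate approximation of the point.

For a function $f$ on a Riemannian manifold, an *$\epsilon$-saddle* is a point where $\|\nabla f\|\le\epsilon$, $h_1\le\epsilon$ and $h_{J+1}\ge-\epsilon$. We use three elementary facts.

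- **(S1)** Changing $f$ by $\eta$ in the $C^2$ norm changes the tolerance by $O(\eta)$.
- **(S2)** A change of coordinates whose first two derivatives are moderate in both directions multiplies the tolerance by a moderate factor.
- **(S3)** Suppose the Hessian $H$ has a diagonal block $H_{22}\succeq\mu I$, with $\|H\|$ and $1/\mu$ moderate. Then the Schur complement $H_{11}-H_{12}H_{22}^{-1}H_{21}$ satisfies the two eigenvalue inequalities with tolerance $C\epsilon$, provided $C\epsilon<\mu$.

The first is Weyl's inequality. The other two follow from Ostrowski's theorem [10]: the $j$th eigenvalue of $U^THU$ is that of $H$ times a factor between $\|U^{-1}\|^{-2}$ and $\|U\|^2$. In (S2) the Hessian changes by a congruence and a term bounded by $C\|\nabla f\|$. In (S3), $H$ is congruent to the direct sum of the Schur complement and $H_{22}$.

## 3. Homotopies and Hidden Saddle Points.

Fix an instance of a problem in $\mathcal C$. We first express it as the search for a gap in a path.

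LEMMA 3.1. *In polynomial time one can produce moderate integers $N,N',T$ and circuits describing*

1. *reflexive symmetric relations $E_0,\dots,E_T$ on $V=\{0,\dots,N-1\}$, where $E_T$ is equality;*
2. *maps $\phi_k:V\to V$ that fix $0$ and $1$ and carry $E_k$ into $E_{k+1}$;*
3. *a sequence $p_0=0,p_1,\dots,p_{N'}=1$ in $V$,*

*such that every $i$ with $(p_i,p_{i+1})\notin E_0$ reveals a solution.*

*Proof.* We begin by replacing the recursion with one iterated map. Add dummy calls, and queries that copy an answer from the rank below. We may then assume that a query of rank $r>0$ makes exactly $l$ calls, all of rank $r-1$.

Define machines $\sigma_r$ that evaluate queries of rank $r$ in $t_r$ steps. The machine $\sigma_0$ takes one step. A configuration of $\sigma_r$ holds the query, the answers received so far, a clock, and an inner configuration of $\sigma_{r-1}$. In each of $l$ rounds, the machine loads the next call, applies $\sigma_{r-1}$ exactly $t_{r-1}$ times to the inner configuration, and records the output. A last step writes the result. All $t_r$ are bounded by a moderate $T_0$. Let $\sigma$ be the union of these maps, acting on strings of one length $b$, and let $z_q$ be the initial configuration for $q$.

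Consider an arbitrary function $Y(z,i)$, $0\le i\le T_0$, which purports to be $\sigma^i(z)$. A *violation* is an occurrence of

$$Y(z,0)\ne z\qquad\text{or}\qquad Y(z,i+1)\ne\sigma Y(z,i).\tag{5}$$

For $q$ of rank $r$, let $X(q)$ be the result written in $Y(z_q,t_r)$. Run the algorithm from the definition of $\mathcal C$ with this oracle, and suppose it returns a fault $q$. Check (5) for the initial configurations of $q$ and its calls, and for the loading, recording and last steps of the alleged run from $z_q$.

If these are in order, then some round, with call $q'$, starts as expected but does not end as expected. Here "as expected" means that the outer data and clock are correct, and that the inner configuration equals $Y(z_{q'},i)$ at the corresponding time $i$. Bisection finds a step where this property is lost. One of the two runs has a violation at that step.

We now have a polynomial algorithm that, for every $Y$, finds a solution or sees a violation among the answers it receives. Assume that it asks exactly $\ell$ distinct questions. Put $N_1=2^{b\ell}$, and read an integer $0\le a<N_1$ as a list of answers $a_1,\dots,a_\ell$, most significant first. Let $v(a)$ be the list of questions asked when these answers are given.

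Call a pair $(z,i)$ a *state*. To *advance* it is to replace it by $(\sigma z,i-1)$ if $i>0$, and to leave it alone otherwise. An ordered pair of states is *linked* if it has the form $((z,i),(z,i+1))$ or $((z,0),(\sigma z,0))$. A list $v$ of $\ell$ states *refutes* $a$ if

- some $v_j=(z,0)$ has $a_j\ne z$, or
- some linked pair $(v_j,v_k)$ has $a_k\ne\sigma a_j$.

Refutation is preserved when all states are advanced.

The vertices are two terminals $0,1$ and all pairs $(a,v)$ with $0\le a\le N_1$. Besides loops, take the following edges:

- from the terminal $0$ to every $(0,v)$, and from the terminal $1$ to every $(N_1,v)$;
- from $(a,v)$ to $(a,v')$ if, for some $j$, the lists agree in their first $j$ entries and $2^{b(\ell-j)}$ divides $a$;
- from $(a,v)$ to $(a+1,v)$ if $v$ refutes $a$.

For $k\le T_0$, let $E_k$ consist of all loops and those edges whose states have counters at most $T_0-k$. For $k<T_0$, let $\phi_k$ advance all states. This carries $E_k$ into $E_{k+1}$.

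When all counters vanish, the strings in $v$ spell an integer $\mathrm{val}(v)$. Let $\phi_{T_0}$ send $(a,v)$ to $0$ if $\mathrm{val}(v)\ge a$, and to $1$ otherwise. The ends of every edge of $E_{T_0}$ have the same image. For the third kind of edge this is because $\mathrm{val}(v)\ne a$. Put $T=T_0+1$.

Finally, take the sequence

$$0,\ (0,v(0)),\ (1,v(0)),\ (1,v(1)),\ (2,v(1)),\ \dots,\ (N_1,v(N_1-1)),\ 1 .$$

If $a_j$ is the last nonzero entry of $a$, then $a-1$ and $a$ share their first $j-1$ answers, and hence their first $j$ questions. So $(a,v(a-1))$ and $(a,v(a))$ are adjacent. A missing edge can occur only where $v(a)$ does not refute $a$. With these answers the algorithm sees no violation, and it returns a solution. $\square$

We next turn the graphs into tunnels through a wall. Fix an even $C^3$ piecewise polynomial $W$, nondecreasing on $[0,\infty)$, with $W(u)=0$ for $|u|\le3$ and $W(u)=u^2$ for $|u|\ge4$. Below, $u\in R$ and $\xi\in R^3$.

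LEMMA 3.2. *Let $0<\eta<1$, with $1/\eta$ moderate. There are functions $B_k(u,\xi)$ for $-1\le k\le T$, vectors $d_k(u,\xi)\in R^3$ for $-1\le k<T$, and a function $e(u,\xi)$, effective uniformly in $k$, with the following properties. We have $B_{-1}=1$, and we write*

$$f_k(u,\xi)=\|\xi\|^2-W(u)+1-B_k(u,\xi).\tag{6}$$

*(a) $\|d_k\|\le4$. Also $f_{k+1}(u,\xi+d_k)\le f_k(u,\xi)+\eta$, unless $k=-1$ and $u$ reveals a solution.*

*(b) $W(u+e)\ge W(u)+B_T$, $|e|\le7$, and $\partial_ue\ge0$.*

*(c) If $g$ is any of $B_k,d_k,e$, then $\|\xi\|\,\|\nabla_\xi g\|+|u|\,\|\partial_ug\|$ is moderate.*

*Proof.* Let $\Gamma_k\subset R^3$ be the union of

- the lower bars $\{a\}\times[0,N]\times\{0\}$, for $a\in V$;
- the upper bars $[0,N]\times\{b\}\times\{1\}$, for $b\in V$;
- the posts $\{(a,b)\}\times[0,1]$, for $(a,b)\in E_k$.

Put $P_a=(a,a,0)$. Let $\gamma_{ab}(t)$ traverse the polygon

$$P_a\to(a,b,0)\to(a,b,1)\to(b,b,1)\to P_b$$

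during $\frac13\le t\le\frac23$. It stops smoothly at the corners and is constant before and after. It lies in $\Gamma_k$ whenever $(a,b)\in E_k$.

Distances from these sets are measured in the maximum norm. A *bump* for a set takes values in $[0,1]$, equals $1$ on the set, and vanishes at distance $\ge\frac18$. A *wide bump* equals $1$ up to distance $\frac18$ and vanishes at distance $\ge\frac15$. For a union of unit lattice edges we use $1-\prod(1-\beta)$, where $\beta$ runs over bumps of the individual edges. Only boundedly many factors matter near any point, so these functions are effective.

Let $b_k,b^0,b^1$ be bumps for $\Gamma_k,P_0,P_1$. Let $\alpha$ be a nondecreasing cutoff, equal to $0$ for $u\le-2$ and to $1$ for $u\ge-1$. For $k\ge0$, define

$$B_k=\alpha(u)\alpha(-u)\,b_k(\xi)+\alpha(-u)\,b^0(\xi)+\alpha(u)\,b^1(\xi).\tag{7}$$

Then $0\le B_k\le2$.

At distance less than $\frac14$ from $\Gamma_k$, put $\psi_k(\xi)=\gamma_{\phi_k(a)\phi_k(b)}(\xi_3)$, where $a,b\in V$ are nearest to $\xi_1,\xi_2$. Near a lower bar this is independent of $b$, and near an upper bar it is independent of $a$. Thus $\psi_k$ is a well-defined $C^3$ map into $\Gamma_{k+1}$. It collapses the supports of $b^0$ and $b^1$ to $P_0$ and $P_1$.

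Let $\omega_k$ be a wide bump for $\Gamma_k$, and set $d_k=\omega_k(\psi_k-\xi)$. Comparing (7) term by term gives

$$B_{k+1}(u,\xi+d_k)\ge B_k(u,\xi).$$

The whole construction lies in the ball of radius $2N+2$. Shrink it, together with all bumps, into the ball $\|\xi\|^2\le\eta$. This proves (a) for $k\ge0$.

Let $\gamma(u)$ run through the curves $\gamma_{p_ip_{i+1}}$ in equal times during $-1\le u\le1$, and be constant outside that interval. Then $B_0(u,\gamma(u))\ge1$ unless $u$ belongs to a missing edge, in which case $u$ reveals a solution. Choose $\varrho$ with $\varrho(t)=t$ for $t\le2$, with $2\le\varrho(t)\le\min\{t,3\}$ for $t\ge2$, and constant for $t\ge4$. Put

$$d_{-1}=\gamma(u)-\varrho(\|\xi\|)\,\xi/\|\xi\| .$$

If $\|\xi\|\le2$, then $\xi+d_{-1}=\gamma(u)$, and (a) follows. Otherwise

$$\|\xi+d_{-1}\|^2+1\le(\|\xi\|-1)^2+1\le\|\xi\|^2,$$

and (a) follows again.

The set $\Gamma_T$ has one component for each vertex. Before shrinking, these are at distance at least one from each other. Let $e^-$ be a wide bump for the component of $P_0$, and $e^+$ a wide bump for the union of the others. Their supports are disjoint. Put

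$$e=7e^+(\xi)\,\alpha(1+u)-7e^-(\xi)\,\alpha(1-u).$$

Clearly $|e|\le7$ and $\partial_ue\ge0$. If $e>0$, then $u\ge-3$, and $W$ is nondecreasing on $[-3,\infty)$. The case $e<0$ is symmetric, so $W(u+e)\ge W(u)$ everywhere. If $B_T>0$, then either $e=7$ and $u\ge-2$, or $e=-7$ and $u\le2$. In both cases $W(u+e)-W(u)\ge9$. This proves (b).

All derivatives in $u$ vanish for $|u|\ge3$. Far from the origin in $\xi$, each function is constant or homogeneous of degree zero in $\xi$. This gives (c). $\square$

The next lemma is the main step. The maps $\xi\mapsto\xi+d_k$ are not invertible, but three auxiliary variables allow us to realize them by a homotopy along which critical values hardly rise. Adding variables and squares in this manner is borrowed from the theory of generating functions [20].

LEMMA 3.3. *Let $Q(y)=\sum\pm y_a^2$ be a form in a fixed number of variables, with at least one minus sign and six plus signs. There are a function $G(\tau,y)$, $\tau\in R$, and moderate numbers $R_0$ and $1/\epsilon_0$ such that*

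1. *$G-Q$ is effective and vanishes for $\|y\|\ge2R_0$;*
2. *$G(\tau+1,-y)=G(\tau,y)$;*
3. *every point with $\|\nabla G\|\le\epsilon_0$ reveals a solution.*

*Proof.* Put $\Omega=4(T+1)+2$, $\eta=1/(4\Omega)$ and $\kappa=\eta/32$. Introduce $w\in R^3$. For $k=-1,\dots,T-1$, write $f=f_k$, $g=f_{k+1}$ and $d=d_k(u,\xi)$, suppressing $u$. Join $f(\xi)+\|w\|^2$ to $g(\xi)+\|w\|^2$ by four homotopies, each with $0\le t\le1$:

$$H=(1-t)f(\xi)+t\,g(\xi+d)+\|w-td\|^2,\tag{8}$$

$$H=g\big(\xi+d+t(w-d)\big)+\|w-d\|^2,\tag{9}$$

$$H=g(\xi+w)+(1-t)\|w-d\|^2+t\kappa\|w\|^2,\tag{10}$$

$$H=g\big(\xi+(1-t)w\big)+\big(\kappa+t(1-\kappa)\big)\|w\|^2.\tag{11}$$

After the last of these, append

$$H=\|\xi\|^2+\|w\|^2+1-(1-t)\big(W(u)+B_T\big)-tW(u+e),\tag{12}$$

$$H=\|\xi\|^2+\|w\|^2+1-W\big(u+(1-t)e\big).\tag{13}$$

These $\Omega$ homotopies lead from $H_0=\|\xi\|^2+\|w\|^2-W(u)$ to $H_0+1$. We claim that, unless $u$ reveals a solution,

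$$\partial_tH\le\eta+C\big(1+\|(u,\xi,w)\|\big)\,\|\nabla H\|,\tag{14}$$

where the gradient is taken in $(u,\xi,w)$.

- In (8), $\partial_tH=g(\xi+d)-f(\xi)-d^T\nabla_wH$. Apply Lemma 3.2(a).
- In (9), $\nabla_wH=t\nabla_\xi g+2(w-d)$. Hence $\partial_tH=(w-d)^T\nabla_\xi g\le\frac12(\nabla_wH)^T\nabla_\xi g$.
- In (10), $\partial_tH=\kappa\|w\|^2-\|w-d\|^2\le2\kappa\|d\|^2\le\eta$.
- In (11), comparison of $\nabla_\xi H$ and $\nabla_wH$ gives $\|w\|\le\|\nabla H\|/\kappa$. Also $\partial_tH=-w^T\nabla_\xi H+(1-\kappa)\|w\|^2$.
- In (12), $\partial_tH\le0$ by Lemma 3.2(b).
- In (13), $|\partial_tH|\le7|\partial_uH|$, since $\partial_ue\ge0$.

This proves (14).

Run the homotopies consecutively during $0\le\tau\le1$. In each, let $t$ be a $C^3$ function of $\tau$, constant near both ends, with $0\le dt/d\tau\le2\Omega$. At every time,

$$H=\|\xi+sw\|^2+c\|w\|^2-u^2+P,$$

where $(s,c)$ is $(0,1)$ in (8), (12) and (13), and is respectively

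$$(t,1),\qquad(1,\,1-t+t\kappa),\qquad\big(1-t,\ \kappa+t(1-\kappa)\big)$$

in (9), (10) and (11).

The remainder $P$ is a sum of bounded terms and of linear functions multiplied by $d$ or $e$. Let $\mathcal E=\xi^T\nabla_\xi+w^T\nabla_w-u\partial_u$. By Lemma 3.2(c), $\mathcal Ed$ and $\mathcal Ee$ are moderate. So is $\mathcal E$ applied to any of the composed functions $B_k$, since the second argument of $B_k$ is linear in $(\xi,w)$ up to a multiple of $d$. Hence $|P|+|\mathcal EP|\le C(1+\|(u,\xi,w)\|)$.

Take $u$, $\xi+sw$ and $\sqrt c\,w$ as seven of the coordinates $y$. Add to $H$ the squares, with their signs, of the remaining coordinates of $Q$, and extend $\mathcal E$ to $\sum\pm y_a\partial_a$. The change of variables is linear in $(\xi,w)$, so it preserves $\mathcal E$. Therefore

$$\mathcal EQ=2\|y\|^2,\qquad |H-Q|+|\mathcal E(H-Q)|\le C(1+\|y\|).\tag{15}$$

The change of variables alters $\partial_\tau H$ by at most $C\|y\|\,\|\nabla_yH\|$. Since $2\Omega\eta=\frac12$, inequality (14) becomes

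$$\partial_\tau(H-\tau)\le-\tfrac12+C(1+\|y\|)\,\|\nabla_yH\|.\tag{16}$$

Let $\zeta$ be a cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$G=Q+\zeta(\|y\|/R_0)\,(H-\tau-Q).$$

By (15), $\mathcal EG\ge2\|y\|^2-C(1+\|y\|)$, with $C$ independent of $R_0$. For a moderate $R_0$ it follows that $\|\nabla G\|\ge1$ whenever $\|y\|\ge R_0$. For $\|y\|<R_0$ we have $G=H-\tau$, and (16) gives the third assertion.

Finally, $H-\tau$ equals $H_0-\tau$ near $\tau=0$ and $H_0-(\tau-1)$ near $\tau=1$, where $H_0$ now includes the added squares. Since $H_0$ is even in $y$, the rule $G(\tau+1,-y)=G(\tau,y)$ gives a $C^3$ extension to all $\tau$. $\square$

THEOREM 3.4. *Let $k=\lceil J/2\rceil$ and $D=2k+7$. There are an even effective function $F$ on $S^{D-1}$ and a moderate $1/\epsilon_1$ such that every $\epsilon_1$-saddle of $F$ reveals a solution.*

*Proof.* Start from the diagonal quadratic form $F_0=\sum\nu_ax_a^2$ with coefficients

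$$0,\ 1,1,\ 2,2,\ \dots,\ k,k,\ \underbrace{k+1,\dots,k+1}_{6}.$$

Its critical set consists of two nondegenerate minima, $k$ circles, and a sphere of maxima. At the maxima, $2k+1\ge J+1$ Hessian eigenvalues are at most $-2$.

Near the $i$th circle, write the two coordinates with coefficient $i$ as $\sqrt{1-\|z\|^2}\,(\cos\pi\tau,\sin\pi\tau)$, where $z$ lists the other coordinates. Put $y_a=8R_0|\nu_a-i|^{1/2}z_a$. Then

$$F_0=i+(8R_0)^{-2}Q(y),$$

with $Q$ as in Lemma 3.3. Replace $Q$ by $G$. This changes $F_0$ only where $\|z\|\le\frac14$, and the tubes $\|z\|\le\frac12$ around different circles are disjoint. The resulting function $F$ is even, because $x\mapsto-x$ acts as $(\tau,y)\mapsto(\tau+1,-y)$.

Inside the tubes, a sufficiently small gradient reveals a solution. Outside them $F=F_0$, and a small gradient occurs only near the minima or maxima of $F_0$. These points are not $\epsilon_1$-saddles. $\square$

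## 4. Quadratic Forms and Hardness.

We replace $F$ successively by an arithmetic program, a quartic polynomial and a quadratic form. A *program* is a list of additions and multiplications, starting from the inputs and rational constants. It is *bounded* on a cube if it has polynomial size and its intermediate values there are moderate. By the chain rule, their derivatives of any fixed order are then moderate too.

Extracting bits on shifted grids is a familiar device [6, 7]. We need a version that preserves second derivatives.

LEMMA 4.1. *Let $F$ be effective on $R^p$, with $p$ fixed, and let $1/\eta$ be moderate. In polynomial time one can construct a program, bounded on $[-1,1]^p$, whose output differs from $F$ there by at most $\eta$ in the $C^2$ norm.*

*Proof.* By an affine change, use the cube $[0,\frac12]^p$. Two kinds of building blocks suffice.

First, $\cos(2^j\pi(t-t_0))$ can be approximated in $C^2$, to any inverse-moderate accuracy, by a bounded program with output in $[-1,1]$. Take a rounded and slightly shrunken Taylor polynomial of $\cos\pi(t-t_0)$, and apply $c\mapsto2c^2-1$ a total of $j$ times. This also provides sines.

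Second, let $\theta_k$ be the $k$th iterate of $\theta(t)=3t^2-2t^3$. It preserves $[0,1]$, satisfies $\theta_k(t)+\theta_k(1-t)=1$, and has $C^2$ norm $2^{O(k)}$ on that interval. On the complex disc $|t|\le0.27$ we have $|\theta(t)|\le3.54|t|^2$. Cauchy's estimate therefore gives

$$\|\theta_k\|_{C^2[0,1/4]}=O\big(0.96^{2^k}\big).\tag{17}$$

Also, $O(\log(1/a))$ iterations carry $[0,\frac12-a]$ into $[0,\frac14]$.

Let $h=2^{-q}$. For $e\in\{0,1\}^p$, call $x$ *$e$-regular* if every coordinate $t$ of $x+he/2$ is at distance at least $h/10$ from the multiples of $h$. The signs of $\sin(2^j\pi t)$, $1\le j\le q$, give the first $q$ binary digits of $t$. At a regular point these sines have modulus at least $h/5$. Our building blocks thus produce numbers in $[0,1]$ that approximate the digits at all $e$-regular points.

Feed these numbers into a Boolean circuit that computes, by finite differences, the coefficients of the quadratic Taylor polynomial of $F$ at the center of the grid cell. Simulate its gates by $1-a$ and $ab$, applying iterates of $\theta$ after each gate. By (17), further iterates make the output bits as close to constants in $C^2$ as we wish. We obtain a bounded program $P_e$ such that, at $e$-regular points,

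$$|\partial^\alpha(P_e-F)|\le Ch^{3-|\alpha|},\qquad|\alpha|\le2,\tag{18}$$

with $C$ independent of $q$. On the whole cube, its $C^2$ norm is at most $2^{\mathrm{poly}(L+q)}$.

Let $s(t)\in[0,1]$ be a program approximating $\sin^2(\pi t/h)$ closely in $C^2$. Put

$$w_0=\theta_k(s),\qquad w_1=1-w_0,\qquad W_e(x)=\prod_aw_{e_a}(x_a).$$

Then $\sum_eW_e=1$. At a point that is not $e$-regular, one factor of $W_e$ is covered by (17). A choice $k=O(\log(L+q))$ makes $W_e(P_e-F)$ and its first two derivatives at most $h$ there.

At regular points, use (18) and the bound $|\partial^\alpha W_e|\le2^{O(k)}h^{-|\alpha|}$. It follows that $\sum_eW_eP_e$ differs from $F$ in $C^2$ by at most $\mathrm{poly}(L+q)\,C2^{-q}$. A polynomially large $q$ completes the proof. $\square$

We enforce the steps of a program by squared penalties with decreasing weights, as in [7]. Here every penalty must be even, and must create no unwanted critical point of small index.

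LEMMA 4.2. *Let $F$ and $\epsilon_1$ be as in Theorem 3.4. In polynomial time one can construct a rational quartic form $\Phi$ on $S^{D-1}\times(S^{2D-1})^S$ and a moderate $1/\epsilon_2$, such that the first block of every $\epsilon_2$-saddle of $\Phi$ is an $\epsilon_1$-saddle of $F$.*

*Proof.* Let $\beta\geq 0$ be a cutoff equal to $0$ for $t\le1/(2D)$ and to $1$ for $t\ge1/D$. Put $F_1(x)=F(x)/\sum_a\beta(x_a^2)$. The function

$$\hat F(Z)=\sum_a\beta(Z_{aa})\,F_1\big(Ze_a/\|Ze_a\|\big),\qquad Z\in R^{D\times D},$$

is effective. Since $F$ is even, $\hat F(xx^T)=F(x)$. By Lemma 4.1 and (S1), we may therefore assume that $F$ is computed by a bounded program in the products $x_ax_b$.

Divide its $S$ intermediate values by a moderate $M$, so that the resulting values satisfy $|a_j|\le\frac12$. Then $F=Ma_S$, and each $a_j$ has one of the forms

$$x_ax_b/M,\qquad c,\qquad a_k+a_l,\qquad Ma_ka_l\qquad(k,l<j).$$

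Introduce blocks $y_j=(v_j,w_j)\in S^{2D-1}$, with $v_j,w_j\in R^D$. The intended value of $v_j$ is $a_jx$. In the four cases, define the quadratic form $g_j$ by

$$x_ax_b/M,\qquad c\|x\|^2,\qquad(v_k+v_l)^Tx,\qquad Mv_k^Tv_l .$$

Put $r_j=v_j-g_jx$ and $K_j=K^{S+1-j}$, and set

$$\Phi=\sum_jK_j\|r_j\|^2+Mv_S^Tx-\omega\sum_jw_j^Tx.\tag{19}$$

Since $\|x\|=1$, we have $\|r_j\|^2=\|v_j\|^2-2g_jv_j^Tx+g_j^2$. Multiplying the quadratic terms by $\|x\|^2$ makes $\Phi$ a quartic form.

We choose $K$ and $1/\omega$ large first, and then $\epsilon_2\ll\omega$. In this proof, $C$ and the implied constants are moderate and independent of $K$ and $\omega$.

Consider an $\epsilon_2$-saddle, and let $\mu_j=y_j^T\nabla_{y_j}\Phi$. Then

$$\|\nabla_{v_j}\Phi-\mu_jv_j\|\le\epsilon_2,\qquad\|\omega x+\mu_jw_j\|\le\epsilon_2,\qquad\|\nabla_{v_j}\Phi-2K_jr_j\|\le CK_{j+1}.\tag{20}$$

On the tangent directions $(0,e)$ with $e\perp w_j$, the Hessian is $-\mu_jI$. This subspace has dimension at least $D-1\geq J+1$, so $\mu_j\le\epsilon_2$.

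We show by induction that $\|r_j\|\le C/K$. If this holds for the earlier indices, propagation of errors through the bounded program gives $|g_j|\le0.6$ for a sufficiently large moderate $K$. Were $\|w_j\|\le\frac12$, we would have $r_j^Tv_j\ge0.2$, and hence

$$\mu_j\ge0.4K_j-CK_{j+1}-\omega>\epsilon_2 .$$

So $\|w_j\|>\frac12$. Now (20) gives $|\mu_j|\le4\omega$, and then $\|r_j\|\le C/K$, with the same $C$ at every step.

The middle inequality in (20) also gives $|\mu_j|\ge\omega-\epsilon_2>\epsilon_2$. Therefore $\mu_j<0$, and $\hat w_j=w_j/\|w_j\|$ satisfies $\hat w_j^Tx\ge\frac12$.

Use $(x,r,\hat w)$ as coordinates near the saddle. The map from $v$ to $r$ is triangular, with inverse given by a bounded program, so (S2) applies. In these coordinates,

$$\Phi=\sum_jK_j\|r_j\|^2+\tilde F(x,r)-\omega\sum_jb_j(x,r)\,\hat w_j^Tx .$$

Here $\tilde F(x,0)=F(x)$ and $\frac12<b_j\le1$. The first three derivatives of $\tilde F$ and $b_j$ are bounded by $C$.

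The $x$-gradient and the $xx$-block of the Hessian agree with those of $F$ up to $O(K^{-1}+\omega)$. The $\hat w\hat w$-block is at least $\omega I/4$, and its couplings to the other variables are $O(\omega)$. Eliminating it changes the other blocks by $O(\omega)$. The $rr$-block is then at least $KI$, and its coupling to $x$ is $O(1)$. Eliminating it changes the $xx$-block by $O(K^{-1})$. The assertion follows from (S3). $\square$

LEMMA 4.3. *In polynomial time one can construct a rational positive definite matrix $A$, with $A_{ii}=I$ and $D\le n_i\le8D$, and a moderate $1/\epsilon$, such that every point satisfying (2) projects to an $\epsilon_2$-saddle of $\Phi$.*

*Proof.* Let $z$ list all variables of $\Phi$. A quartic monomial is a product $qq'$, where $q=z_az_b$ and $q'=z_cz_d$. We have

$$\pm2qq'=(q\pm q')^2-q^2-q'^2,\qquad-z_a^2z_b^2=-1+\sum_{(a',b')\ne(a,b)}z_{a'}^2z_{b'}^2,$$

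where $a'$ and $b'$ range over the blocks containing $a$ and $b$. Thus, on the product of spheres,

$$\Phi=\text{const}+\sum_\nu c_\nu q_\nu^2,\qquad c_\nu>0 .$$

Here $q_\nu=Z_\nu^TS_\nu Z_\nu$, the matrix $S_\nu$ is symmetric with $\|S_\nu\|\le2$, and $Z_\nu$ is a concatenation of four blocks, repetitions being allowed. In particular $\|Z_\nu\|^2=4$.

Put $L_\nu^\pm=(I\pm\eta S_\nu)^{1/2}$. In the $C^2$ norm,

$$\|L_\nu^+Z_\nu\|+\|L_\nu^-Z_\nu\|=\sqrt{4+\eta q_\nu}+\sqrt{4-\eta q_\nu}=4-\frac{\eta^2q_\nu^2}{32}+O(\eta^4).\tag{21}$$

Introduce unit vectors $p_\nu^\pm$ of the same length as $Z_\nu$, and define the quadratic form

$$\Psi(z,p)=-\frac{32}{\eta^2}\sum_{\nu,\pm}c_\nu\,(p_\nu^\pm)^TL_\nu^\pm Z_\nu .$$

By (21), $\min_p\Psi(z,p)$ differs from $\Phi$ by a constant and a $C^2$ error $O(\eta^2\sum c_\nu)$. Fix $\eta$ so that this error is much smaller than $\epsilon_2$.

At an $\epsilon'$-saddle of $\Psi$, each $p_\nu^\pm$ is within $C\epsilon'$ of $L_\nu^\pm Z_\nu/\|L_\nu^\pm Z_\nu\|$ or of its negative. For small $\epsilon'$ the negative is impossible, because it gives more than $J$ eigenvalues below $-\epsilon'$. So $p$ is within $C\epsilon'$ of the minimizer for the given $z$.

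At that minimizer the $pp$-block is positive definite, with moderate inverse. The $z$-gradient and the Schur complement there are the gradient and Hessian of $\min_p\Psi$. By (S1) and (S3), $z$ is an $\epsilon_2$-saddle of $\Phi$ for a suitable inverse-moderate $\epsilon'$.

Round the coefficients of $\Psi$ to rationals, as (S1) permits, and write $-\Psi=x^TBx$ with $x=(z,p)$. The symmetric matrix $B$ has zero diagonal blocks. Take $A=I+B/M'$, with $M'>2\|B\|$ a moderate integer, and rescale the tolerance. $\square$

Since $D\le J+8$, Theorem 3.4 and Lemmas 2.2, 4.2 and 4.3 give our first main result.

THEOREM 4.4. *For every fixed $J\ge1$, SADDLE$_J$ is hard for $\mathcal C$, and hence for PLS, PPA and PPP. This holds even for positive definite matrices with $A_{ii}=I$ and $2\le n_i\le8(J+8)$.*

COROLLARY 4.5. *If SADDLE$_J$ belongs to one of PLS, PPA and PPP, then that class contains the other two. If SADDLE$_J$ can be solved in polynomial time, then so can every problem in these classes, and integers can be factored in randomized polynomial time.*

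The last assertion uses Jeřábek's theorem [13] that factoring reduces in randomized polynomial time to a problem in PPA. Each of the three possible collapses in the first assertion is false relative to an oracle [3, 15].

The corollary bears on both suggestions of [5]. Consider a shift strategy with polynomial-size states and polynomial-time steps. If it improved an efficiently computable merit function until (2) held, for every matrix, it would put the problem in PLS, however many steps it took. Likewise, a path-following scheme with efficient local steps, a known start, and all other endpoints satisfying (2) would put the problem in PPA.

## 5. Bisection Method and Completeness.

For the upper bound it suffices to take $J=1$. We keep two nearby points in different basins of attraction and move them downhill. Bisection between basins has been used for mountain passes by Barutello and Terracini [2], and the induction resembles Newman's lemma [16]. In addition, we must steer around critical points of index two or more and control the precision.

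Scale $A$ and $\epsilon$ so that $\|A\|\le1$, and assume $\epsilon\le1$. On $R^n$, define

$$f_K(z)=-\tfrac12z^TAz+\tfrac K4\sum_i\big(\|z_i\|^2-1\big)^2.\tag{22}$$

LEMMA 5.1. *For suitable $K$ and $1/\epsilon'$, polynomial in $n$ and $1/\epsilon$, a point satisfying (2) can be computed in polynomial time from any $\epsilon'$-saddle of $f_K$.*

*Proof.* Let $\Lambda'$ have the block entries $\lambda_i'=K(\|z_i\|^2-1)$. The gradient of $f_K$ is $\Lambda'z-Az$, and its Hessian is

$$\Lambda'-A+2K\,\mathrm{diag}\{z_iz_i^T\}.$$

If the gradient has norm at most one, then $|\lambda_i'|\,\|z_i\|\le\|z\|+1$. Applied to the largest block, this gives $\|z\|\le2\sqrt m$ for large $K$. If some $\|z_i\|\le\frac12$, the Hessian on that block is at most $1-K/4$. Since $n_i\ge2$, this contradicts $h_2\ge-\epsilon'$.

Hence $|\lambda_i'|\le6\sqrt m$. The blockwise normalization $x$ of $z$ satisfies

$$\|x-z\|=O(m/K),\qquad\|\Lambda-\Lambda'\|=O(\epsilon'+m^2/K).$$

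On the normal space of $\mathcal M$ at $x$, the Hessian is at least $K/2-O(\sqrt m)$. Its other blocks are $O(\sqrt m)$. Its $n-m$ smallest eigenvalues therefore differ by $O(m/K)$ from those of its tangential compression. So $x$ satisfies (2) with tolerance $\epsilon/2$. Approximate it by a rational point of $\mathcal M$, using stereographic projection. $\square$

Let $\mathcal D$ be a sublevel set of $f_K$ that contains the ball of radius $2\sqrt m+1$ and has polynomial diameter. Divide $f_K$ by a polynomially large constant, obtaining a function $f$ whose first three derivatives have norm at most one on a ball containing the unit neighborhood of $\mathcal D$. It suffices to find a $\delta$-saddle of $f$, where $\delta\le\frac12$ and $1/\delta$ is polynomial in $n$ and $1/\epsilon$. Put

$$r=\delta^3/10^4,\qquad\beta=\delta r/10,\qquad\rho=\beta^2/100 .$$

Fix a rational grid, symmetric about the origin, such that rounding $[\,\cdot\,]$ moves a point by at most $\rho$.

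A grid point $x\in\mathcal D$ that is not a $\delta$-saddle is of one of three types. We define $\sigma x$ accordingly.

- (a) $\|\nabla f(x)\|>\beta$. Put $\sigma x=[x-\nabla f(x)]$.
- (b) $\|\nabla f(x)\|\le\beta$ and $h_2<-\delta$. Compute a unit vector $e$ with $e^T\nabla^2f(x)e\le-\delta/2$, and put $\sigma x=[x+re]$.
- (c) $\|\nabla f(x)\|\le\beta$ and $h_1>\delta$. Put $\sigma x=x$.

All other points are left fixed. In cases (a) and (b), Taylor's formula gives

$$f(\sigma x)\le f(x)-\beta^2/2+\rho .\tag{23}$$

On the grid, a moderate multiple of $f$ is integer valued. Lemma 2.1 therefore supplies queries $\chi(x)$, whose true value is the endpoint of the iteration from $x$. We check (4) whenever we use it, and stop whenever we meet a fault or a $\delta$-saddle.

Let $s=\chi(0)$. Then $s$ is of type (c), and so is $-s$, because $f$ is even. The proof of Lemma 5.1 shows that $\frac12<\|s\|\le2\sqrt m$. Color $x$ red if $\|\chi(x)-s\|\le\delta/4$, and blue otherwise. Thus $s$ is red and $-s$ is blue.

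A *bracket* is a pair of grid points of $\mathcal D$ with different colors, at distance at most $3\rho$. Its *height* is the larger value of $f$. Given a curve joining grid points of different colors, bisection on its parameter finds such a pair within $\rho$ of the curve.

LEMMA 5.2. *From any bracket one can find in polynomial time a fault, a $\delta$-saddle, or a bracket whose height is smaller by at least $\beta^2/4$.*

*Proof.* Let $(x,y)$ be the bracket. By (4), $\sigma x$ and $\sigma y$ have different colors. Up to exchanging $x$ and $y$, there are three cases.

*Both points are of type (a).* Then $\|\sigma x-\sigma y\|\le8\rho$. By (23), $f\le f(x)-\beta^2/2+9\rho$ on the segment joining these two points. Bisect this segment.

*The point $x$ is of type (b).* Then $y$ is not of type (c). Both $\sigma x$ and $\sigma y$ lie within $2r$ of $x$, and at both

$$f\le f(x)-\beta^2/2+4\rho .\tag{24}$$

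Compute a plane $\Pi$ on which $\nabla^2f(x)\preceq-(\delta/2)I$. Within distance $\delta/4$ of $x$, the Hessian on $\Pi$ is at most $-\delta/4$.

From each of $\sigma x$ and $\sigma y$, move a distance $\delta/8$ along a direction in $\Pi$ whose initial slope is nonpositive. By concavity, $f$ does not increase. Both rays end within $2r$ of the circle with center $x$ and radius $\delta/8$ in $x+\Pi$. Throughout the $2r$-neighborhood of this circle,

$$f\le f(x)+\frac{\beta\delta}8-\frac{\delta^3}{512}+2r\le f(x)-\frac{\delta^3}{1000}.$$

Join the ends of the rays by two short segments and an arc of the circle. Inequality (24) holds along the resulting curve from $\sigma x$ to $\sigma y$. Bisect this curve.

*The point $x$ is of type (c).* Then $y$ is of type (a) or (c). If it is of type (a), the Hessian along its step lies between $(\delta/2)I$ and $I$, so

$$\|\nabla f(\sigma y)\|\le(1-\delta/2)(\beta+3\rho)+\rho\le\beta .$$

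In either case $\sigma y$ is fixed by $\sigma$ and lies within $2\beta$ of $x$. Hence $\chi(x)=x$ and $\chi(y)=\sigma y$.

On the ball of radius $\delta/2$ about $s$, the Hessian is at least $(\delta/2)I$. A point of that ball with gradient norm at most $\beta$ lies within $4\beta/\delta$ of $s$. One of $x$ and $\sigma y$ is red, so both lie within $4\beta/\delta+2\beta<\delta/4$ of $s$. Then both are red, a contradiction. Thus this case ends with a fault or a saddle. $\square$

ALGORITHM 5.1. (*Bisection Method*)

1. Compute $s=\chi(0)$.
2. Bisect the segment from $s$ to $-s$ to obtain a bracket.
3. Apply Lemma 5.2 repeatedly, until a $\delta$-saddle is met.
4. Convert it into a point satisfying (2) by Lemma 5.1.

THEOREM 5.3. *For every fixed $J\ge1$, SADDLE$_J$, with all $n_i\ge2$, is complete for $\mathcal C$. It can also be solved, without an oracle, in time polynomial in the input size and $\|A\|/\epsilon$.*

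*Proof.* Hardness is Theorem 4.4. For membership, define a map on pairs of grid points. It replaces a bracket by the lower bracket of Lemma 5.2 when one is found, and fixes the pair otherwise. As potential take the height, scaled and shifted to a nonnegative integer. Give a larger value to all pairs that are not brackets.

The map and the potential are computable in polynomial time with the help of $\chi$. A second application of Lemma 2.1, starting from the bracket in step 2, returns a fault or a fixed bracket. At a fixed bracket, Lemma 5.2 returns a fault or a $\delta$-saddle. Thus SADDLE$_1$ belongs to $\mathcal C$, and its solutions also solve SADDLE$_J$.

For the last assertion, evaluate $\chi$ by iterating $\sigma$, so that there are no faults. Every nontrivial step of $\sigma$, and every repetition in step 3, gains at least $\beta^2/4$. The range of $f$ on $\mathcal D$ and the number $1/\beta$ are polynomial in $n$ and $1/\epsilon$. Algorithm 5.1 therefore has the stated running time. $\square$

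Letting $\epsilon\to0$ and using compactness, we also recover the existence of an exact solution of (1) with $h_1\le0\le h_2$.

## 6. Conclusion and Future Research.

For a symmetric matrix, the first and second eigenvectors are equally accessible. For the (MEP) at high accuracy, some approximate solution can be reached by monotone iteration, while a solution of index one is complete for a class containing PLS, PPA and PPP. Both halves of the proof rest on one feature: a mountain pass separates two basins, and deciding which basin contains a point may involve an exponentially long iteration.

Several questions remain. Our matrices have blocks of size up to $72$ when $J=1$, and we do not know whether blocks of size two suffice. Theorem 4.4 shows that finding an approximate solution of any fixed index $j\ge2$ is hard for $\mathcal C$, but Section 5 gives no upper bound for that problem. Nor do our results say which solution a given multivariate shift selects for a given matrix.

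Finally, the system $Ux=\Lambda x$ with $U$ unitary and $|x_i|=|\lambda_i|=1$ always has a solution, by an argument from symplectic topology [12]. Lemma 3.3 suggests that finding any solution of this unitary analogue, with no condition on the index, may also be hard for $\mathcal C$.

## REFERENCES

[1] A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, *J. Funct. Anal.*, 14(1973), 349-381.

[2] V. Barutello and S. Terracini, A bisection algorithm for the numerical mountain pass, *NoDEA*, 14(2007), 527-539.

[3] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo and T. Pitassi, The relative complexity of NP search problems, *J. Comput. System Sci.*, 57(1998), 3-19.

[4] A. Beckmann and S. Buss, The NP search problems of Frege and extended Frege proofs, *ACM Trans. Comput. Logic*, 18(2017).

[5] M. T. Chu and J. L. Watterson, On a multivariate eigenvalue problem: I. Algebraic theory and a power method, *SIAM J. Sci. Comput.*, 14(1993), 1089-1106.

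[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD $\cap$ PLS, *J. ACM*, 70(2022); arXiv:2011.01929.

[7] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proc. STOC*, 2024; arXiv:2311.13738.

[8] P. W. Goldberg and C. H. Papadimitriou, Towards a unified complexity theory of total functions, *J. Comput. System Sci.*, 94(2018), 167-192.

[9] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *Proc. COLT*, 2023; arXiv:2310.09157.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[11] P. Horst, Relations among $m$ sets of measures, *Psychometrika*, 26(1961), 129-149.

[12] M. Idel and M. M. Wolf, Sinkhorn normal form for unitary matrices, *Linear Algebra Appl.*, 471(2015), 76-84.

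[13] E. Jeřábek, Integer factoring and modular square roots, *J. Comput. System Sci.*, 82(2016), 380-394.

[14] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, How easy is local search?, *J. Comput. System Sci.*, 37(1988), 79-100.

[15] T. Morioka, *Classification of Search Problems and Their Definability in Bounded Arithmetic*, M.Sc. thesis, University of Toronto, 2001.

[16] M. H. A. Newman, On theories with a combinatorial definition of "equivalence", *Ann. of Math.*, 43(1942), 223-243.

[17] C. H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, *J. Comput. System Sci.*, 48(1994), 498-532.

[18] J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes, A comparison of relaxations of multiset canonical correlation analysis and applications, arXiv:1302.0974, 2013.

[19] N. Thapen, How to fit large complexity classes into TFNP, arXiv preprint, 2024.

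[20] C. Viterbo, Symplectic topology as the geometry of generating functions, *Math. Ann.*, 292(1992), 685-710.

[21] L.-H. Zhang, L.-Z. Liao and L.-M. Sun, Towards the global solution of the maximal correlation problem, *J. Global Optim.*, 49(2011), 91-107.
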